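\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Algorithm}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HD}{\mathrm{HD}}

\begin{document}

\title{\bf An Exact Collinearity Criterion for Best Subset Selection using Data Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $e$-values method of Majumdar and Chatterjee rests on the claim that, among models containing the true one, mean depth rises whenever a variable is removed. The claim is false for some covariance matrices. For halfspace depth and a Gaussian limit we determine exactly when it is true. In every dimension $p$ and for every covariance matrix, all nested comparisons are correct if and only if the drop-one comparisons are. This happens if and only if each irrelevant variable has variance inflation factor below a constant $c_p$, which decreases from $c_2\approx4.07$ to $3$. The reason is a determinant inequality, which shows that the gains from removing disjoint sets of variables are supermultiplicative. The $k$-th moment of the depth tolerates inflation factors up to $k+2$, so a data-driven $k$ makes the one-fit algorithm consistent for every covariance matrix. We also find the sharp dimension-free bound on inflation factors for every depth with a completely monotone profile, restore the ordering for elliptical limits, and give a finite-sample selection guarantee in any dimension.
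\end{abstract}

\section{Introduction}

In the regression model
\[
y=X\theta_0+\epsilon
\]
with $n$ observations and $p$ predictors, subset selection asks for the support $S_0$ of $\theta_0$. Finding a best subset is NP-hard \citep{Nat95}, which makes it attractive to compare the full model with its $p$ drop-one submodels and nothing else. Knock-one-out rules do this with information criteria or test statistics \citep{NBK88,BCFH23}. \citet{MC17} do it with data depth, for any estimator $\hat\theta$ having an elliptical limit. They set the coordinates of $\hat\theta$ outside a candidate set $S$ to zero, and take the mean depth of the resulting vector in the sampling distribution of $\hat\theta$. This is the \emph{$e$-value} $e_n(S)$.

Their main theorem, which reappears as Theorem 5.1 of \citet{MC22}, asserts that for large $n$
\begin{equation}\tag{O}\label{O}
\begin{aligned}
e_n(S)&>e_n(S') &&\text{whenever } S_0\subseteq S\subsetneq S',\\
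e_n(S)&<e_n(\{1,\dots,p\}) &&\text{whenever } S_0\not\subseteq S.
\end{aligned}
\end{equation}
Under \eqref{O}, $S_0$ is the unique maximizer of the $e$-value and can be read off from $p+1$ evaluations. The proof standardizes $\hat\theta$ by $V^{-1/2}$, where $V$ is the limiting scatter matrix, and treats this map as preserving coordinate subspaces. That is correct for diagonal $V$. In general both the step and the conclusion fail.

\begin{Example}\label{ex:two}
Let $p=2$, $S_0=\{1\}$, and let the limit $Y$ be Gaussian with unit variances and correlation $r$. An affine invariant depth is then of the form $f(x^TV^{-1}x)$, with $f$ positive, bounded and vanishing at infinity. The limiting $e$-values of the full and true models are $\E f(\chi_2^2)$ and $\E f\{Y_1^2/(1-r^2)\}$. The first is a positive constant, and the second tends to zero as $|r|\to1$. So no single affine invariant depth gives \eqref{O} for all $V$.
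\end{Example}

We know of no published result that identifies the covariance matrices for which \eqref{O} holds. Summaries of the depth other than its mean were suggested by \citet{MC17}, and quantiles were used in a genetic study by \citet{MBMC23}. Our use of higher moments follows that suggestion.

\paragraph{Our results}
We keep the zero plug-in estimate and the affine invariance of the depth. The relevant feature of $V$ turns out to be the \emph{variance inflation factor}
\[
v_j=V_{jj}\,(V^{-1})_{jj}\geq 1 .
\]
For least squares with centered predictors, this is the usual diagnostic of that name.

Our main result, Theorem~\ref{thm:main}, covers Gaussian limits with halfspace depth or any of its integer powers. It says that removing irrelevant variables multiplies the $e$-value by the \emph{smallest} factor when they are removed from the full model. The exponentially many nested comparisons in \eqref{O} thus reduce to the drop-one comparisons, and in the limit they hold if and only if
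\[
\max_{j\notin S_0}v_j<c_p .
\]
The criterion is necessary and sufficient for each individual $V$ and each $p\geq2$. It places no bound on the condition number of $V$, or on the inflation factors of relevant variables. For the $k$-th power of halfspace depth, $c_p>k+2$ and $c_p\to k+2$. Choosing $k$ from the data then gives \eqref{O} and consistent selection for every $V$.

Theorem~\ref{thm:all} finds the sharp dimension-free bound on the $v_j$ for a class that also contains Mahalanobis and projection depth. For those two, no bound greater than 1 suffices. Halfspace depth lies exactly on the boundary of the subclass in which our main inequality holds.

\paragraph{Structure of paper}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:meth} gives a closed form for $e$-values and the algorithm. Section~\ref{sec:th} states the results, Section~\ref{sec:ill} applies them to standard designs, and Section~\ref{sec:con} lists their limits. All proofs are in the appendix.

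\paragraph{Notations}
We write $[p]=\{1,\dots,p\}$ and assume $p\ge2$. The law of a random vector $Y$ is $[Y]$, and $\leadsto$ is weak convergence. For $S\subseteq[p]$, the matrix $P_S$ sets the coordinates outside $S$ to zero. Subvectors and submatrices are written $\theta_S$ and $V_{ST}$. The symbol $\preceq$ is the positive semidefinite order, and $\Phi$ is the standard normal distribution function. The Wald form of a set $T$ is
\[
\omega_T(\theta)=\theta_T^TV_{TT}^{-1}\theta_T=\max_{u=P_Tu}\,(2u^T\theta-u^TVu),
\]
which is nondecreasing in $T$.

\section{Preliminaries}\label{sec:pre}

\subsection{The estimator}
In asymptotic statements $p$ and $\theta_0$ are fixed, and we assume:
\begin{enumerate}
\item[(A)] For some $a_n\to\infty$, $a_n(\hat\theta-\theta_0)\leadsto Y$. The density of $Y$ is proportional to $g(y^TV^{-1}y)$, where $V$ is positive definite and $g$ is bounded and nonincreasing.
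\end{enumerate}
The \emph{Gaussian case} is $Y\sim N(0,V)$. The method of estimation and the dependence in the data are unrestricted, and $\hat\theta$ need not have moments. In finite-sample statements, $V$ is on the scale of $\hat\theta$ itself. The $v_j$ do not depend on this scaling.

\subsection{Candidate models}
A model is a set $S\subseteq[p]$, and its estimate is $P_S\hat\theta$. It is \emph{adequate} if $S\supseteq S_0$. \citet{MC17} also allow omitted coordinates to be fixed at nonzero constants. If these equal the true values, the estimation error is again $P_S(\hat\theta-\theta_0)$. Our comparisons of adequate models therefore apply to their strictly adequate models too, with $S_0^c$ read as the set of coordinates that may be fixed.

\subsection{Depths and their profiles}
We use the conditions of \citet{MC17}, which build on \citet{ZS00}, in the following weaker form.
\begin{enumerate}
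\item[(B1)] $D\geq0$ is invariant under nonsingular affine maps applied to both arguments.
\item[(B2)] $D(\cdot,[Y])$ is continuous.
\item[(B3)] If $Y_n\leadsto Y$, then $D(\cdot,[Y_n])\to D(\cdot,[Y])$ uniformly.
\item[(B4)] $D(x,[Y])\to0$ as $\|x\|\to\infty$.
\item[(B5)] $D(\cdot,[Y])$ decreases strictly along rays from the origin.
\end{enumerate}
These conditions pass to the powers $D^k$. By (B1), $D(x,[Y])=f(x^TV^{-1}x)$ for a function $f$ not depending on $V$, which we call the \emph{profile}.

\begin{Definition}
An affine invariant depth has \emph{mixing measure} $\nu$ if its profile at Gaussian laws is, in every dimension,
\[
f(x)=\int e^{-qx/2}\,\nu(dq),
\]
where $\nu$ is a finite nonzero measure on $(0,\infty)$. Its \emph{decay index} is $q_0=\inf\operatorname{supp}\nu$.
\end{Definition}

By Bernstein's theorem, these are the bounded completely monotone profiles that vanish at infinity.

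\begin{Example}[Halfspace depth]
$\HD(x,F)$ is the infimum of the $F$-probabilities of closed halfspaces containing $x$ \citep{Tuk75}. By the formula of \citet{Cra91}, its Gaussian profile is
\[
\Phi(-\sqrt x)=\frac1\pi\int_0^{\pi/2}\exp\Bigl(-\frac{x}{2\sin^2\phi}\Bigr)d\phi .
\]
So $\nu$ has support $[1,\infty)$. For an integer $k\geq1$, the mixing measure of $\HD^k$ is the $k$-fold convolution of $\nu$, with support $[k,\infty)$. Condition (B3) holds because weak convergence to a law with a density is uniform over convex sets \citep{Rao62}.
\end{Example}

\begin{Example}[Other depths]
Mahalanobis depth has profile $1/(1+x)$, and projection depth has profile $1/\{1+\sqrt x/\Phi^{-1}(3/4)\}$. Both are completely monotone and decay polynomially, so $q_0=0$. The depth
\[
D_q(x,F)=\exp\{-q(x-\mu_F)^T\Sigma_F^{-1}(x-\mu_F)/2\},
\]
built from the mean and covariance of $F$, has a point mass at $q$ as its mixing measure.
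\end{Example}

\section{Computing and using $e$-values}\label{sec:meth}

The population $e$-value and its limiting version are
\[
e_n(S)=\E D(P_S\hat\theta,[\hat\theta]),\qquad e(S)=\E D(P_SY,[Y]).
\]
The \emph{gain} from removing a set $T$ is $\gamma(T)=e(T^c)/e([p])$.

\subsection{Resampling and a closed form}
For a resampled estimate $\theta^*$, put $e_n^*(S)=\E^*D(P_S\theta^*,[\theta^*])$, where the expectation and the law are conditional on the data. We use the following condition, which is the one \citet{MC17} draw from the generalized bootstrap of \citet{CB05}.
\begin{enumerate}
\item[(R)] $\tau_n\to\infty$, $\tau_n/a_n\to0$, and the conditional law of $(a_n/\tau_n)(\theta^*-\hat\theta)$ converges weakly to $[Y]$ in probability.
\end{enumerate}
If the bootstrap is linearized and uses Gaussian multipliers, $\theta^*$ is exactly Gaussian given the data. No depth then has to be computed numerically, by the next formula. For $T=S^c$ define
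\[
M_S=V+qP_SVP_S,\qquad d_q(S)=\frac{\det M_S}{\det V},\qquad K_S=P_TM_S^{-1}P_T .
\]
The dependence of $M_S$ and $K_S$ on $q$ is suppressed.

\begin{Proposition}\label{prop:closed}
If $D$ has mixing measure $\nu$ and $Z\sim N(\theta,\tau^2V)$, then
\begin{equation}\label{closed}
\E D(P_SZ,[Z])=\int d_q(S)^{-1/2}\exp\Bigl(-\frac{q\,\theta^TK_S\theta}{2\tau^2}\Bigr)\nu(dq).
\end{equation}
Moreover,
\begin{equation}\label{wald}
\omega_T(\theta)\le\theta^TK_S\theta\le(1+1/q)\,\omega_T(\theta).
\end{equation}
\end{Proposition}

\subsection{A one-fit algorithm}

\begin{Algorithm}\label{alg}
(Selection using a moment of halfspace depth)
\begin{enumerate}
\item Fit the full model. Obtain an estimate $\hat V$ and its inflation factors $\hat v_j$.
\item Set $\hat k=\max\{1,\lceil\max_j\hat v_j\rceil-2\}$.
\item With $D=\HD^{\hat k}$, compute $e_n^*$ for the full model and the $p$ drop-one models.
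\item Return
\begin{equation}\label{rule}
\hat S=\{j:e_n^*([p]\setminus\{j\})<e_n^*([p])\}.
\end{equation}
\end{enumerate}
\end{Algorithm}

With $\hat k$ replaced by 1, this is the algorithm of \citet{MC17} with halfspace depth.

\section{Theoretical results}\label{sec:th}

\subsection{Separating adequate from inadequate models}

The second line of \eqref{O} needs no condition on $V$.

\begin{Proposition}\label{prop:sep}
\begin{enumerate}
\item Under {\rm(A)} and {\rm(B1)--(B5)}, $e_n(S)\to e(S)>0$ for adequate $S$, and $e_n(S)\to0$ otherwise. If {\rm(R)} also holds, $e_n^*(S)$ has the same limits in probability.
\item Let $\hat\theta\sim N(\theta_0,V)$, and let $D$ have a mixing measure with $q_0>0$. Then $e_n(S)=e(S)$ for adequate $S$. Also $e_n(S)<e_n([p])$ whenever $\omega_{S^c}(\theta_0)>|S^c|\log(1+q_0)/q_0$.
\end{enumerate}
\end{Proposition}

Part 1 follows the argument of \citet{MC17}, with one correction: adequate models do not share a common limit.

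\subsection{Ordering of nested models}

Let $\pi_N$ be the probability measure proportional to $(1+q)^{-N/2}\nu(dq)$, and put
\[
\Gamma_p(v)=\int\frac{1+q}{\sqrt{1+qv}}\,\pi_p(dq),\qquad v\geq1 .
\]
This function is continuous and decreases strictly from $\Gamma_p(1)>1$ to zero. Define $c_p=c_p(D)$ by $\Gamma_p(c_p)=1$.

\begin{Theorem}\label{thm:main}
Consider the Gaussian case, and let $D$ have a mixing measure with $q_0\geq1$. For every $p\ge2$ and every positive definite $V$:
\begin{enumerate}
\item $\gamma(\{j\})=\Gamma_p(v_j)$, and for all disjoint $B,J\subseteq[p]$,
\begin{equation}\label{super}
\gamma(B\cup J)\geq\gamma(B)\,\gamma(J).
\end{equation}
\item For any $S_0\subseteq[p]$, the following are equivalent:
\begin{enumerate}
\item $e(S)>e(S')$ whenever $S_0\subseteq S\subsetneq S'$;
\item $e([p]\setminus\{j\})>e([p])$ for every $j\notin S_0$;
\item $v_j<c_p$ for every $j\notin S_0$.
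\end{enumerate}
\item The sequence $c_p$ is nonincreasing with limit $q_0+2$. If $\nu$ is a point mass, $c_p=q_0+2$. Otherwise $c_p>q_0+2$.
\end{enumerate}
\end{Theorem}

In particular, $\HD^k$ orders the adequate models in every dimension when the irrelevant variables have $v_j\le k+2$, and no larger constant has this property. Inequality \eqref{super} also covers grouped variables: if removing a group of irrelevant variables improves the full model, it improves every adequate model that contains the group.

\paragraph{Remark}
The proof of \eqref{super} rests on the inequality
\[
d_q(A)\,d_q([p])\le d_q(A\cup B)\,d_q(A\cup J),\qquad q\geq1,
\]
for partitions $A,B,J$ of $[p]$. Its limit as $q\to\infty$ follows from the classical inequalities of Fischer and Koteljanskii \citep[Section 7.8]{HJ13}. For every $0<q<1$ it is false.

\medskip
To treat depths that decay more slowly, define the continuous, strictly increasing function
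\[
v_*(q)=\begin{cases}
\bigl(1+\sqrt{q/(1+q)}\bigr)^2,&0\le q\le(\sqrt5-1)/2,\\[2pt]
q+2,&q\ge(\sqrt5-1)/2 .
\end{cases}
\]

\begin{Theorem}\label{thm:all}
Consider the Gaussian case, and let $D$ have any mixing measure $\nu$.
\begin{enumerate}
\item Suppose $v_j\le v_*(q_0)$, with strict inequality if $\nu$ is a point mass. Then $e(S)>e(S\cup\{j\})$ for every $S$ not containing $j$.
\item For every $v>v_*(q_0)$ there are $p$, $V$, $S$ and $j\notin S$ with $\max_iv_i\le v$ and $e(S)<e(S\cup\{j\})$.
\item Inequality \eqref{super} holds for all $p$, $V$, $B$, $J$ if and only if $q_0\geq1$.
\end{enumerate}
\end{Theorem}

Since $v_*(0)=1$, Mahalanobis and projection depth can misorder nested models when all inflation factors are arbitrarily close to 1.

\paragraph{Remark}
The proof uses only the representation $e(S)=\int d_q(S)^{-1/2}\nu(dq)$. This also holds for halfspace depth when $Y$ is a Gaussian vector multiplied by an independent scalar $\xi>0$. In that case $2\nu$ is the law of $(\xi/\xi')^2/\sin^2\phi$, with $\xi'$ a copy of $\xi$, $\phi$ uniform on $(0,\pi/2)$, and all three independent. So Theorem~\ref{thm:all} applies to these limits with $q_0=(\operatorname{ess\,inf}\xi/\operatorname{ess\,sup}\xi)^2$.

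\medskip
For a general elliptical limit and a general depth, a high enough moment restores the ordering.

\begin{Theorem}\label{thm:ell}
Assume {\rm(A)} and {\rm(B1)--(B5)}. There is $k_0$, depending on $D$ and $[Y]$, such that for each $k\geq k_0$ the $e$-values of $D^k$ satisfy \eqref{O} for all large $n$. Under {\rm(R)}, their bootstrap versions satisfy \eqref{O} with probability tending to one.
\end{Theorem}

\subsection{Consistency of selection}

We can now say what the original algorithm selects, and that Algorithm~\ref{alg} corrects it.

\begin{Corollary}\label{cor}
Assume {\rm(A)} in the Gaussian case, and {\rm(R)}.
\begin{enumerate}
\item Let $D=\HD^k$ with $k$ fixed, and suppose $v_j\neq c_p$ for all $j\notin S_0$. Then \eqref{O} holds for all large $n$ if and only if $v_j<c_p$ for all $j\notin S_0$. The rule \eqref{rule} satisfies
\[
\PP\bigl(\hat S=S_0\cup\{j:v_j>c_p\}\bigr)\to1 .
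\]
\item Let $V$ be arbitrary and $\hat V\to V$ in probability. With probability tending to one, the bootstrap $e$-values of Algorithm~\ref{alg} satisfy \eqref{O}, and $\hat S=S_0$.
\end{enumerate}
\end{Corollary}

The last result holds in any dimension. It gives conditions under which the $p+1$ evaluations find the maximizer of the \emph{bootstrap} $e$-value over all $2^p$ models.

\begin{Theorem}\label{thm:dim}
Let $V$ be positive definite and $L>0$. Use the depth $D_q$ with $q\geq1$ and $1+q\geq\max_jv_j^2$. Resample from $N(\hat\theta,\tau^2V)$ with $\tau^2=qL/\log(1+q)$.
\begin{enumerate}
\item With $t_j^2=\hat\theta_j^2/V_{jj}$, we have $\{j:t_j^2>3L/2\}\subseteq\hat S\subseteq\{j:t_j^2>L/4\}$. Here $V$ may depend on the data.
\item Let $V$, $q$, $L$ be nonrandom, and suppose $\E\exp\{u^T(\hat\theta-\theta_0)\}\le\exp(u^TVu/2)$ for all $u$. Let $\delta\in(0,1)$, and suppose
\[
L>40\log(4p/\delta),\qquad\omega_J(\theta_0)\geq4L|J|\quad\text{for all }J\subseteq S_0 .
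\]
Then, with probability at least $1-\delta$, $\hat S=S_0$ and $S_0$ is the unique maximizer of $e_n^*$.
\end{enumerate}
\end{Theorem}

Part 1 relates $e$-values to knock-one-out thresholding. Part 2 applies to least squares with a fixed full-rank design and independent sub-Gaussian errors with a known variance proxy. For diagonal $V$ and fixed $\delta$ it asks for standardized signals of order $\sqrt{\log p}$, the order that exact recovery requires \citep{BNST18}. We have not optimized its constants.

\section{Illustrations}\label{sec:ill}

The figures below come from the formulas above, not from simulation. We use halfspace depth and least squares with predictor correlation matrix $\Sigma$, so that $V\propto\Sigma^{-1}$ and $v_j=(\Sigma^{-1})_{jj}$.

\paragraph{Two predictors}
In Example~\ref{ex:two}, put $v=1/(1-r^2)$. For independent standard normal $Z_1,Z_2,Z_3$,
\begin{gather*}
e(\{1\})=\PP(Z_3>\sqrt v\,|Z_1|)=\pi^{-1}\arctan v^{-1/2},\\
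e(\{1,2\})=\PP\bigl\{Z_3>(Z_1^2+Z_2^2)^{1/2}\bigr\}=(1-2^{-1/2})/2 .
\end{gather*}
Hence $c_2=\cot^2\{\pi(1-2^{-1/2})/2\}\approx4.07$. The ordering fails once $|r|$ exceeds about $0.87$.

\paragraph{Equal correlations}
If all correlations equal $r\in(0,2/3]$, then $v_j<1/(1-r)\le3$. The nested ordering holds for every $p$, although the condition number of $V$ grows linearly in $p$.

\paragraph{Autoregressive correlations}
If $\Sigma_{ij}=r^{|i-j|}$, an interior predictor has $v_j=(1+r^2)/(1-r^2)$. The nested ordering therefore holds for all $p$ and $S_0$ exactly when $|r|\le1/\sqrt2$. The values $r=0.5,0.7,0.9$ used by \citet{MC17} give $v_j\approx1.67,\ 2.92,\ 9.53$. Corollary~\ref{cor} justifies their method in the first two designs. In the third, exact mean halfspace depth asymptotically selects every predictor, while the eighth moment is consistent. Their simulations report sparse models in that design. Those rest on numerical depths from finitely many resamples, and we cannot reconcile them with the exact $e$-values.

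\section{Conclusion}\label{sec:con}

With halfspace depth and a Gaussian limit, the ordering behind the $e$-values method is decided by the variance inflation factors of the irrelevant variables, and an explicit moment of the depth secures it for any covariance matrix. Several questions remain. For $q_0<1$ our bound is sharp over all matrices, but it is not a criterion for each matrix. The moment in Theorem~\ref{thm:ell} is not explicit. We have not studied the Monte Carlo error of empirical depths, and we assume throughout that a full model estimate with nonsingular $V$ is available.

\appendix
\section{Proofs of theoretical results}

Throughout, $a=1/(1+q)$.

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
The vector $G=(P_SZ-\theta)/\tau$ is Gaussian with mean $\mu=-P_T\theta/\tau$ and covariance $P_SVP_S$, and $D(P_SZ,[Z])=f(G^TV^{-1}G)$. Convolving the $N(0,V/q)$ density with the law of $G$ gives
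\[
\E e^{-qG^TV^{-1}G/2}=(\det V/\det M_S)^{1/2}\,e^{-q\mu^TM_S^{-1}\mu/2}.
\]
Integration against $\nu$ proves \eqref{closed}. The $(T,T)$ block of $M_S^{-1}$ is the inverse of $V_{TT}-aV_{TS}V_{SS}^{-1}V_{ST}$. This matrix lies between $(1-a)V_{TT}$ and $V_{TT}$, which gives \eqref{wald}.
\end{proof}

Since $d_q([p])=(1+q)^p$, formula \eqref{closed} with $\theta=0$ shows that in the Gaussian case
\begin{equation}\label{mix}
\gamma(T)=\int\gamma_q(T)\,\pi_p(dq),\qquad\text{where }\ \gamma_q(T)^2=\frac{(1+q)^p}{d_q(T^c)} .
\end{equation}

\begin{Lemma}\label{lem:one}
Let $S=T^c$. Let $r_1,\dots,r_{|T|}\in[0,1)$ be the eigenvalues of $V_{TT}^{-1}V_{TS}V_{SS}^{-1}V_{ST}$, all zero if $S$ is empty, and put $\lambda_i=1/(1-r_i)$. Then
\[
\gamma_q(T)^2=\prod_i\frac{(1+q)(1-r_i)}{1-ar_i}=\prod_i\frac{(1+q)^2}{1+q\lambda_i}\le(1+q)^{|T|},
\]
and $\gamma_q(T)$ is nondecreasing in $q\geq1$. If $T=\{j\}$, then $\lambda_1=v_j$.
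\end{Lemma}

\begin{proof}
Take Schur complements of the $(S,S)$ block in $M_S$ and in $V$. This gives $d_q(S)=(1+q)^{|S|}\prod_i(1-ar_i)/(1-r_i)$, and the identities follow. The bound holds because $\lambda_i\ge1$. The logarithmic derivative in $q$ of the $i$-th factor is
\[
\frac2{1+q}-\frac{\lambda_i}{1+q\lambda_i}>\frac2{1+q}-\frac1q,
\]
which is nonnegative for $q\geq1$. Finally, $(V^{-1})_{jj}=1/\{V_{jj}(1-r_1)\}$ when $T=\{j\}$.
\end{proof}

The next lemma is the main step.

\begin{Lemma}\label{lem:key}
Let $A,B,J$ partition $[p]$, with $J$ nonempty, and let $q>0$. There are positive semidefinite matrices $R,U,W$ of order $|J|$, with $U\preceq R$, $W\preceq R$ and $I-R$ positive definite, such that
\begin{align}
\gamma_q(J)^2&=(1+q)^{|J|}\,\frac{\det(I-R)}{\det(I-aR)},\label{k1}\\
\frac{\gamma_q(B\cup J)^2}{\gamma_q(B)^2}=\frac{d_q(A\cup J)}{d_q(A)}&=(1+q)^{|J|}\,\frac{\det(I-U)}{\det(I-W)}.\label{k2}
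\end{align}
They satisfy
\begin{align}
U-W&\preceq(1-a)R\qquad\text{if }q\geq1,\label{k3}\\
U-aW&\preceq(1-a)\Lambda R,\qquad\text{where }\Lambda=\frac{v_*(q)}{v_*(q)-1}.\label{k4}
\end{align}
If $J=\{j\}$, then $R=1-1/v_j$.
\end{Lemma}

\begin{proof}
\emph{Step 1: normalization.} Replace $V$ by $HVH^T$, where $H$ is nonsingular and block diagonal for the partition. This does not change $d_q(S)$ when $S$ is a union of blocks, since $H$ commutes with $P_S$. By the singular value decomposition we may therefore assume that $V_{AA}$, $V_{BB}$, $V_{JJ}$ are identity matrices, and that $C=V_{AB}$ is rectangular diagonal with entries in $[0,1)$. Put
\[
\mathcal C_s=\begin{pmatrix}I&sC\\ sC^T&I\end{pmatrix},\qquad
R=\begin{pmatrix}V_{AJ}\\V_{BJ}\end{pmatrix}^{T}\mathcal C_1^{-1}\begin{pmatrix}V_{AJ}\\V_{BJ}\end{pmatrix},
\]
\[
U=\begin{pmatrix}V_{AJ}\\\sqrt a\,V_{BJ}\end{pmatrix}^{T}\mathcal C_{\sqrt a}^{-1}\begin{pmatrix}V_{AJ}\\\sqrt a\,V_{BJ}\end{pmatrix},\qquad
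W=\begin{pmatrix}\sqrt a\,V_{AJ}\\V_{BJ}\end{pmatrix}^{T}\mathcal C_{\sqrt a}^{-1}\begin{pmatrix}\sqrt a\,V_{AJ}\\V_{BJ}\end{pmatrix}.
\]
The matrix $I-R$ is a Schur complement of $V$, so it is positive definite. Lemma~\ref{lem:one} gives \eqref{k1} and the last assertion.

Multiply the rows and columns of $M_S$ indexed by $S$ by $\sqrt a$. The result is $V$ with its $(S,S^c)$ and $(S^c,S)$ blocks multiplied by $\sqrt a$. For both $S=A\cup J$ and $S=A$, its principal block on $A\cup B$ is $\mathcal C_{\sqrt a}$. The Schur complements of this block are $I-U$ and $I-W$ respectively. This proves \eqref{k2}.

\emph{Step 2: reduction to scalars.} Fix $u\in\R^{|J|}$. Pair the coordinates of $V_{AJ}u$ and $V_{BJ}u$ along the diagonal of $C$. An unmatched coordinate is paired with zero and given the diagonal entry zero. Then $u^TRu$, $u^TUu$ and $u^TWu$ are sums over pairs $(x,y)$, with diagonal entry $\rho$, of the forms
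\begin{equation}\label{scalar}
\mathsf R=\frac{x^2+y^2-2\rho xy}{1-\rho^2},\quad
\mathsf U=\frac{x^2+ay^2-2a\rho xy}{1-a\rho^2},\quad
\mathsf W=\frac{ax^2+y^2-2a\rho xy}{1-a\rho^2}.
\end{equation}
The claimed inequalities are linear in $R,U,W$, so it suffices to prove them for these forms. We have
\[
\mathsf U=x^2+\frac{a(y-\rho x)^2}{1-a\rho^2}\le x^2+\frac{(y-\rho x)^2}{1-\rho^2}=\mathsf R,
\]
and $\mathsf W\le\mathsf R$ by symmetry.

\emph{Step 3: proof of \eqref{k3}.} Direct subtraction and the arithmetic--geometric mean inequality give
\begin{equation}\label{amgm}
\mathsf U-\mathsf W=\frac{(1-a)(x^2-y^2)}{1-a\rho^2},\qquad
\mathsf R=\frac{(x+y)^2}{2(1+\rho)}+\frac{(x-y)^2}{2(1-\rho)}\geq\frac{|x^2-y^2|}{\sqrt{1-\rho^2}}.
\end{equation}
If $q\geq1$, then $a\le1/2$ and $\sqrt{1-\rho^2}\le1-\rho^2/2\le1-a\rho^2$. This proves \eqref{k3}.

\emph{Step 4: proof of \eqref{k4}.} Substitute $y=\rho x+t\sqrt{1-\rho^2}$ and $z=a\rho^2\in[0,a)$. Then $\mathsf R=x^2+t^2$, and
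\begin{equation}\label{psi}
\Psi:=\frac{\mathsf U-a\mathsf W}{1-a}=\frac{(1+a-2z)x^2-2a\rho\sqrt{1-\rho^2}\,xt}{1-z}.
\end{equation}
Write $w=v_*(q)$. The quadratic form $(1-z)(\Lambda\mathsf R-\Psi)$ in $(x,t)$ has a positive coefficient of $t^2$. Its determinant is
\[
\{\Lambda(1-z)-(1+a-2z)\}\Lambda(1-z)-z(a-z)=\frac{h(z)}{(w-1)^2},
\]
where
\begin{align*}
h(z)&=w(1-z)^2-(w-1)(a-z)(w-z)\\
&=z^2+\{(w-1)(a+w)-2w\}z+w\{1-a(w-1)\}.
\end{align*}
If $q\geq(\sqrt5-1)/2$, then $w=1+1/a$ and
\[
h(z)=z\,(z+q^2+q-1)\geq0 .
\]
Otherwise put $b=\sqrt{1-a}$. Then $w=(1+b)^2$, $b+b^2<1$, and
\[
h(z)=(z-z_0)^2,\qquad z_0=(1+b)(1-b-b^2)\in(0,a).
\]
In both cases $\Psi\le\Lambda\mathsf R$, which is \eqref{k4}. Also, in both cases $h$ has a zero in $[0,a)$. Hence $\Psi=\Lambda\mathsf R$ for some $\rho\in[0,1)$ and $(x,y)\neq0$, a fact used below.
\end{proof}

\begin{Lemma}\label{lem:lap}
As $N\to\infty$, $\pi_N$ converges weakly to the point mass at $q_0$. If $\Delta$ is bounded, measurable, and negative on $[q_0,q_0+2\epsilon]\cap(0,\infty)$ for some $\epsilon>0$, then $\int\Delta\,d\pi_N<0$ for all large $N$.
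\end{Lemma}

\begin{proof}
For every $\epsilon>0$, the set $[q_0,q_0+\epsilon]\cap(0,\infty)$ has positive $\nu$-measure. The weight $(1+q)^{-N/2}$ is at least $(1+q_0+\epsilon)^{-N/2}$ there, and at most $(1+q_0+2\epsilon)^{-N/2}$ beyond $q_0+2\epsilon$. The ratio of the second bound to the first tends to zero, and $\nu$ is finite. Both claims follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
\emph{Part 1.} Put $Y_n=a_n(\hat\theta-\theta_0)$ and $T=S^c$. By (B1) and (B3),
\[
e_n(S)=\E D(P_SY_n-a_nP_T\theta_0,[Y])+o(1).
\]
The function $D(\cdot,[Y])$ is positive, bounded, continuous and vanishes at infinity. If $S$ is adequate, $P_T\theta_0=0$ and the limit is $e(S)$. Otherwise the argument has norm at least $a_n\|P_T\theta_0\|\to\infty$, and the limit is zero.

For $e_n^*$, replace $Y_n$ by $(a_n/\tau_n)(\theta^*-\hat\theta)$ and the shift by $(a_n/\tau_n)P_T\hat\theta$. The norm of this shift tends in probability to zero if $S$ is adequate, and to infinity otherwise. Every subsequence has a further subsequence along which this convergence and that in (R) hold almost surely. The same argument applies along it.

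\emph{Part 2.} The first claim is (B1). For the second, \eqref{wald} and Lemma~\ref{lem:one} bound the ratio of the integrands in \eqref{closed} for $S$ and $[p]$ by
\[
\exp\bigl[\{|T|\log(1+q)-q\,\omega_T(\theta_0)\}/2\bigr].
\]
This is less than 1 for all $q\geq q_0$, because $\log(1+q)/q$ is decreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} The formula for $\gamma(\{j\})$ follows from \eqref{mix} and Lemma~\ref{lem:one}. For \eqref{super} we may take $J$ nonempty. Fix $q\geq1$ and apply Lemma~\ref{lem:key}. By \eqref{k3}, $I-W\preceq I-U+(1-a)R$. Since also $(I-U)^{-1}\preceq(I-R)^{-1}$,
\begin{align*}
\frac{\det(I-W)}{\det(I-U)}
&\le\det\{I+(1-a)R^{1/2}(I-U)^{-1}R^{1/2}\}\\
&\le\det\{I+(1-a)R^{1/2}(I-R)^{-1}R^{1/2}\}=\frac{\det(I-aR)}{\det(I-R)} .
\end{align*}
By \eqref{k1} and \eqref{k2}, $\gamma_q(B\cup J)\geq\gamma_q(B)\gamma_q(J)$.

The measure $\pi_p$ is carried by $[1,\infty)$, where $\gamma_q(B)$ and $\gamma_q(J)$ are nondecreasing by Lemma~\ref{lem:one}. Two nondecreasing functions of one random variable are nonnegatively correlated (Chebyshev's association inequality). Therefore
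\[
\gamma(B\cup J)\geq\int\gamma_q(B)\gamma_q(J)\,\pi_p(dq)\geq\gamma(B)\gamma(J).
\]

\emph{Part 2.} Statement (b) is a special case of (a). It is equivalent to (c), since $\gamma(\{j\})=\Gamma_p(v_j)$. Assume (b), and let $S\supseteq S_0$ and $j\notin S$. Taking $J=\{j\}$ and $B=(S\cup\{j\})^c$ in \eqref{super} gives
\[
e(S)/e(S\cup\{j\})\geq\gamma(\{j\})>1 .
\]
Adding the elements of $S'\setminus S$ one at a time gives (a).

\emph{Part 3.} The integrand of $\Gamma_p(v)$ is increasing in $q\geq1$, and $\pi_{p+1}$ is $\pi_p$ reweighted by a decreasing function. The association inequality gives $\Gamma_{p+1}\le\Gamma_p$, so $c_{p+1}\le c_p$.

The integrand minus 1 has the sign of $q+2-v$. Hence $\Gamma_p(q_0+2)\geq1$, with equality exactly when $\nu$ is a point mass. For $v>q_0+2$, apply Lemma~\ref{lem:lap} with $N=p-2$ and $\Delta(q)=(1+qv)^{-1/2}-(1+q)^{-1}$. It gives $\Gamma_p(v)<1$, that is $c_p<v$, for large $p$.
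\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\emph{Part 1.} Apply Lemma~\ref{lem:key} with $A=S$ and $J=\{j\}$. By \eqref{k2},
\begin{equation}\label{sign}
d_q(S\cup\{j\})-d_q(S)\quad\text{has the sign of}\quad1-\frac{U-aW}{1-a}.
\end{equation}
By \eqref{k4}, the fraction is at most $(1-1/v_j)/\{1-1/v_*(q)\}$. So the difference is nonnegative if $v_j\le v_*(q)$, and positive if $v_j<v_*(q)$. The first case holds for $\nu$-almost all $q$, and the second on a set of positive measure. Now integrate $d_q^{-1/2}$ against $\nu$.

\emph{Part 2.} Consider
\[
V_0=\begin{pmatrix}1&\rho&x\\\rho&1&y\\x&y&1\end{pmatrix},\qquad A=\{1\},\quad B=\{2\},\quad J=\{3\}.
\]
Here $R,U,W$ are the scalars in \eqref{scalar}, and $V_0$ is positive definite when $0\le\rho<1$ and $\mathsf R<1$. We choose the entries so that $\mathsf R=1-1/v$, and so that the last expression in \eqref{psi} exceeds 1 at $q=q_0$.

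If $q_0>0$, rescale the equality case found in Step 4 of Lemma~\ref{lem:key}. This gives $\Psi=\Lambda(1-1/v)>1$. If $q_0=0$, take $x=-t=(\mathsf R/2)^{1/2}$. At $a=1$ the expression is then $\mathsf R(1+\rho/\sqrt{1-\rho^2})$, which exceeds 1 for $\rho$ near 1.

Let $d_q^0$ be computed from $V_0$. By continuity and \eqref{sign}, the bounded function
\[
\Delta(q)=d_q^0(\{1\})^{-1/2}-d_q^0(\{1,3\})^{-1/2}
\]
is negative for all positive $q$ near $q_0$.

We now spread each of the first two variables over $N$ coordinates. Let $p=2N+1$, $S=[N]$ and $j=p$. Let $H$ be the $p\times3$ matrix whose columns are the normalized indicators of $S$, of $\{N+1,\dots,2N\}$ and of $\{j\}$. Put $V=I+H(V_0-I)H^T$. Then $V$ has unit diagonal and $V^{-1}=I+H(V_0^{-1}-I)H^T$. Hence $v_j=v$, and $v_i=1+O(1/N)$ for $i\neq j$.

Orthogonal maps within the two large blocks turn $V$ into $V_0\oplus I_{2N-2}$, up to the order of coordinates. Therefore
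\[
e(S)-e(S\cup\{j\})=\int(1+q)^{-(N-1)/2}\Delta(q)\,\nu(dq),
\]
which is negative for large $N$ by Lemma~\ref{lem:lap}.

\emph{Part 3.} Sufficiency is Theorem~\ref{thm:main}. If $q_0=0$, use Part 2 with $1<v<2$ and put $B=(S\cup\{j\})^c$. Then $\gamma(B\cup\{j\})<\gamma(B)$, while $\gamma(\{j\})=\Gamma_p(v)>1$. So \eqref{super} fails.

If $0<q_0<1$, take $q=q_0$, so that $a>1/2$. Choose $\rho>0$ small enough that $\sqrt{1-\rho^2}>1-a\rho^2$. Choose $(x,y)$ with $x^2>y^2$ and equality in \eqref{amgm}. Then $\mathsf U-\mathsf W>(1-a)\mathsf R$. After multiplying $(x,y)$ by a small constant,
\[
(1-\mathsf U)(1-a\mathsf R)-(1-\mathsf R)(1-\mathsf W)=(1-a)\mathsf R-(\mathsf U-\mathsf W)+O(\mathsf R^2)<0 .
\]
By \eqref{k1} and \eqref{k2}, $\gamma_{q_0}(\{2,3\})<\gamma_{q_0}(\{2\})\gamma_{q_0}(\{3\})$ for $V_0$. For $V=V_0\oplus I_N$ and $T\subseteq[3]$, Lemma~\ref{lem:lap} gives
\[
\gamma(T)=\frac{\int d_q^0([3]\setminus T)^{-1/2}\,\pi_N(dq)}{\int(1+q)^{-3/2}\,\pi_N(dq)}\to\gamma_{q_0}(T).
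\]
Thus \eqref{super} fails for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ell}]
Put $Q_S=Y^TP_SV^{-1}P_SY$. If $0<|S|<p$, the density of $Y_S$ at $y$ is proportional to
\[
\int_{\R^{p-|S|}}g(y^TV_{SS}^{-1}y+\|u\|^2)\,du .
\]
This is bounded, because $g$ is bounded and nonincreasing with $\int_0^\infty g(r^2)r^{p-1}dr<\infty$. It is also bounded away from zero near $y=0$. Both facts hold for the density of $Y$ as well. Hence, for every $S$, $\PP(Q_S\le x)$ lies between two positive multiples of $x^{|S|/2}$ for small $x$. The case of empty $S$ is trivial.

Let $S\subsetneq S'$ and $\Delta(x)=\PP(Q_S\le x)-\PP(Q_{S'}\le x)$. There are $x_0,c>0$ such that $\Delta\geq0$ on $(0,3x_0]$ and $\Delta\geq c$ on $[x_0,2x_0]$. The profile $f$ is continuous and decreases strictly to zero. By Fubini's theorem,
\begin{align*}
\E f(Q_S)^k-\E f(Q_{S'})^k&=\int_0^\infty\Delta(x)\,d\{-f(x)^k\}\\
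&\geq c\{f(x_0)^k-f(2x_0)^k\}-f(3x_0)^k .
\end{align*}
This is positive for all large $k$. There are finitely many pairs $(S,S')$, so Proposition~\ref{prop:sep}, applied to $D^k$, completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Proposition~\ref{prop:sep}, $e_n([p]\setminus\{j\})/e_n([p])$ tends to $0$ for $j\in S_0$, and to $\Gamma_p(v_j)\ne1$ for $j\notin S_0$. The same holds in probability for $e_n^*$. This identifies $\hat S$, and shows that \eqref{O} fails for large $n$ if some $j\notin S_0$ has $v_j>c_p$. If there is no such $j$, Theorem~\ref{thm:main} and Proposition~\ref{prop:sep} show that the finitely many inequalities in \eqref{O} are strict in the limit. They then hold for $e_n$ with $n$ large, and for $e_n^*$ with probability tending to one.

For Part 2, let $k_1=\max\{1,\lceil\max_jv_j\rceil-2\}$. With probability tending to one, $\hat k\in\{k_1,k_1+1\}$. For both of these values of $k$ we have $\max_jv_j\le k+2<c_p(\HD^k)$, so the preceding argument applies.
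\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
By \eqref{closed}, $e_n^*(S)$ is a strictly decreasing function of
\[
\mathcal L(S)=\operatorname{pen}(S)+\hat\theta^TK_S\hat\theta,\qquad\operatorname{pen}(S)=\frac{L\log d_q(S)}{\log(1+q)} .
\]
For $j\notin S$, \eqref{k2} and the bounds $0\le U,W\le1-1/v_j$ place $d_q(S\cup\{j\})/d_q(S)$ between $(1+q)/v_j$ and $(1+q)v_j$. Since $v_j^2\le1+q$,
\begin{equation}\label{pen}
L/2\le\operatorname{pen}(S\cup\{j\})-\operatorname{pen}(S)\le3L/2 .
\end{equation}

\emph{Part 1.} The index $j$ is selected exactly when $\hat\theta^TK_{[p]\setminus\{j\}}\hat\theta$ exceeds the increment in \eqref{pen} at $S=[p]\setminus\{j\}$. By \eqref{wald}, this form lies between $t_j^2$ and $2t_j^2$.

\emph{Part 2.} We use the usual union bound for penalized model selection, as in \citet{BM01}. Put $\varepsilon=\hat\theta-\theta_0$, $\zeta=V^{-1/2}\varepsilon$ and $\eta=\log(4p/\delta)\geq3\log2$. Fix $S\neq S_0$, and let
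\[
m_+=|S\setminus S_0|,\quad m_-=|S_0\setminus S|,\quad m=m_++m_-,\quad G=\theta_0^TK_S\theta_0 .
\]
By \eqref{wald} and monotonicity of the Wald form, $G\geq4Lm_-$, and both $K_S$ and $K_{S_0}$ lie between $0$ and $2V^{-1}$. As $K_{S_0}\theta_0=0$,
\[
\hat\theta^T(K_S-K_{S_0})\hat\theta=G+2\theta_0^TK_S\varepsilon-\varepsilon^T(K_{S_0}-K_S)\varepsilon .
\]
Since $K_SVK_S\preceq2K_S$, the variable $\theta_0^TK_S\varepsilon$ is sub-Gaussian with variance proxy $2G$. So, except with probability $e^{-m\eta}$,
\[
2\theta_0^TK_S\varepsilon\geq-4\sqrt{Gm\eta}\geq-G/2-8m\eta .
\]

All nonzero entries of $M_S-M_{S_0}$ lie in a row or column indexed by the symmetric difference $S\triangle S_0$. This matrix therefore has rank at most $2m$. Suppose $u$ vanishes on $S\triangle S_0$, and $b=P_{S_0^c}u$ satisfies $(M_S-M_{S_0})M_{S_0}^{-1}b=0$. Then $P_{S^c}u=b$ and $M_S^{-1}b=M_{S_0}^{-1}b$, so $u^TK_Su=u^TK_{S_0}u$. Such $u$ form a subspace of codimension at most $3m$.

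It follows that $V^{1/2}(K_{S_0}-K_S)V^{1/2}$ has at most $3m$ positive eigenvalues, each at most 2. Thus $\varepsilon^T(K_{S_0}-K_S)\varepsilon\le2\|\Pi\zeta\|^2$ for a nonrandom orthogonal projection $\Pi$ of rank at most $3m$. With an independent standard Gaussian vector $Z$, as in \citet{HKZ12},
\[
\E e^{\|\Pi\zeta\|^2/4}=\E e^{Z^T\Pi\zeta/\sqrt2}\le\E e^{\|\Pi Z\|^2/4}\le2^{3m/2}.
\]
Hence $2\|\Pi\zeta\|^2\le8m\eta+12m\log2\le12m\eta$, except with probability $e^{-m\eta}$.

Passing from $S_0$ to $S\cup S_0$ and then to $S$, \eqref{pen} gives $\operatorname{pen}(S)-\operatorname{pen}(S_0)\geq Lm_+/2-3Lm_-/2$. Outside the two exceptional events, therefore,
\[
\mathcal L(S)-\mathcal L(S_0)\geq\frac{Lm_+}2-\frac{3Lm_-}2+\frac G2-20m\eta\geq m\Bigl(\frac L2-20\eta\Bigr)>0 .
\]
At most $p^m$ sets $S$ have a given value of $m$. The total exceptional probability is thus at most $2\sum_{m\geq1}(\delta/4)^m\le2\delta/3$.

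Finally, $\max_j|\varepsilon_j|/\sqrt{V_{jj}}\le2\sqrt\eta$ except with probability $2pe^{-2\eta}\le\delta/3$. On this event $t_j^2\le4\eta<L/4$ for $j\notin S_0$, and $t_j^2\geq(2\sqrt L-2\sqrt\eta)^2>3L/2$ for $j\in S_0$. Part 1 gives $\hat S=S_0$.
\end{proof}

\end{document}
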